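# Dimension-Free Margin Bounds for Chance Constrained Uncertain Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Chance-constrained classifiers are compared by their margins, on the grounds that a larger margin gives better generalization. Classical margin theory does not justify this, because each datapoint is now a set of distributions and its constraint is non-convex. This paper proves the missing bound. Suppose that each datapoint has independent features and a bounding box inside a ball of radius $R$. Its law may be known, or described by supports, bounds on means and upper bounds on second moments. Then, with high probability, every hyperplane that satisfies the chance constraints of $m$ i.i.d. datapoints with margin $\gamma\le R$ violates that of a new datapoint with probability
$$O\!\left(\frac{R^2}{\gamma^2m}\log\frac{2R}{\gamma}\log\frac{2mR}{\gamma}\right).$$
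The bound depends neither on the dimension $n$ nor on the risk level $\varepsilon<1/2$, and the same $\varepsilon$ is used in training and testing. It also holds for the Bernstein cone formulations whose uncertainty sets are intersected with the bounding box. Limited independence is not enough. If the features are only $\Omega(n)$-wise independent and $\varepsilon$ is kept exact, every learning rule needs $\Omega(n)$ datapoints, even at constant margin.

**Keywords** Chance-constraints · Margin bounds · Covering numbers · Bernstein inequalities

## 1 Introduction

Measured features are often known only approximately. Ben-Tal, Bhadra, Bhattacharyya and Saketha Nath [6] model the $i$-th datapoint as a random vector $X_i$ with independent features, known through their supports and bounds on their first two moments. They study

$$\textbf{(CCP)}\qquad\min_{w,b,\xi\ge0}\ \tfrac12\|w\|_2^2+C\sum_{i=1}^m\xi_i\quad\text{s.t.}\quad \mathrm{Prob}\big(y_i(w^\top X_i-b)\le1-\xi_i\big)\le\varepsilon,$$

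where each constraint must hold for all laws consistent with this information. They derive second order cone relaxations and rank them by margin, appealing to structural risk minimization.

That appeal raises a question. *Does a large margin on uncertain training datapoints imply that the chance constraint of a new uncertain datapoint holds?* The classical theorem concerns the linear function $w^\top x$. Here this function is replaced by a worst-case quantile of $w^\top X_i$, which is not convex in $w$ and can depend on arbitrarily rare events.

We show that the answer is yes, at almost the classical rate, and that it depends on the independence of the features. Independence makes the logarithmic moment generating function of $w^\top X_i$ a sum of one-variable functions of the weights. Such sums become nearly linear once $w$ is embedded in a suitable Hilbert space. After a few large weights are recorded separately, they determine the quantiles to within the margin. Table 1 summarizes the results.

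**Table 1** Number of datapoints needed before every hyperplane of margin $\gamma$ generalizes. The lower bounds hold at constant $R/\gamma$.

| Constraint | Datapoints | Location |
|---|---|---|
| Exact; independent features; known law, or support and moment bounds | $\tilde O(R^2/\gamma^2)$ | Theorem 1 |
| Bernstein set intersected with the box | $\tilde O(R^2/\gamma^2)$ | Theorem 3 |
| Bernstein ellipsoid without the box | $\Omega(\log(1/\varepsilon))$ | Section 2.2 |
| Chebyshev ellipsoid | $\Omega(1/\varepsilon)$ | Section 2.2 |
| Exact; $\lfloor n/100\rfloor$-wise independent features | $\Omega(n)$, for any learning rule | Theorem 4 |

Section 1.1 discusses earlier work. Section 2 proves the upper and lower bounds, Section 3 draws consequences for test errors, and Section 4 concludes.

### 1.1 Review of Past Work

For exact datapoints, dimension-free margin bounds go back to Bartlett and Shawe-Taylor [5]. Grønlund, Kamma and Larsen [9] gave nearly matching upper and lower bounds, and Larsen and Schalburg [12] closed the gap. At zero training error the optimal uniform rate is $R^2\log(\gamma^2m/R^2)/(\gamma^2m)$.

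For worst-case perturbations, the linear bounds of [4, 20] assume that all datapoints share one $\ell_p$ ball. The bounds of [2] allow a different set for each datapoint, but grow with its cardinality. Recent learners for arbitrary sets [10, 13] have sample complexity linear in the VC dimension, which here is $n+1$. Convexity alone does not remove the dimension: Feldman [8] showed that uniform convergence of convex Lipschitz losses can require $\Omega(n)$ samples. The regularized minimizer of a convex problem avoids this through stability [18], but that argument covers neither other hyperplanes nor the non-convex problem (CCP).

The closest work concerns probabilistically robust learning [16], whose loss is a chance constraint under a known perturbation law. Raman, Subedi and Tewari [15] showed that some VC classes cannot be learned properly at a fixed level $\varepsilon$. They obtained a positive result by training at a smaller level $\varepsilon^*$, with a sample bound that scales as $\mathrm{VC}/(\varepsilon-\varepsilon^*)^2$. For large-margin hyperplanes and independent features, Theorem 1 removes both the dimension and the gap between the levels. It also allows the law to be ambiguous.

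Several tools below are standard. The counting step in Lemma 1 is a perceptron proof of Zhang's covering bound [21], and Lemma 2 is Cramér's change of measure. Quantile estimates from generating functions appear in [11]. Lemma 3(a) is a quantitative relative of the stochastic comparisons in [3, 14]. Separating large weights from small ones is common in the study of threshold functions [17]. Lemma 4 uses the usual sharp-threshold differential inequality [7, Ch. 9], and Lemma 5 is relative-deviation symmetrization [1].

## 2 Margin Bounds for Uncertain Data

An uncertain datapoint is a pair $Z=(\mathcal P,y)$, where $y=\pm1$ and $\mathcal P$ is a nonempty set of laws for $X\in\mathbb R^n$. We use the following terms.

**Radius** $Z$ has radius at most $R$ if there is a vector $r$ with $\|r\|_2\le R$ such that $|X_j|\le r_j$ for all $j$, under every law in $\mathcal P$.

**Independence** $Z$ has independent features if $\mathcal P=\{P_1\otimes\dots\otimes P_n:P_j\in\mathcal P_j\}$.

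**Regularity** $Z$ is regular if it has independent features and is of one of two types.

- Type I: each $\mathcal P_j$ consists of one law.
- Type II: each $\mathcal P_j$ is closed under mean-preserving contractions. That is, if $P\in\mathcal P_j$ and $\int f\,dQ\le\int f\,dP$ for all convex $f$, then $Q\in\mathcal P_j$.

The sets of [6] are defined by $l_j\le X_j\le u_j$, $\mu_j^-\le\mathbf EX_j\le\mu_j^+$ and $\mathbf EX_j^2\le\sigma_j^2$. They are of type II, since a contraction keeps the mean and increases neither the range nor the second moment.

For $\|w\|_2\le1$, put
$$p_Z(w,b,\gamma)=\sup_{P\in\mathcal P}P\big(y(w^\top X-b)\le\gamma\big).$$
Let $Z_1,\dots,Z_m$ be drawn independently from a distribution $\mathcal D$ over datapoints. The test and training violation rates are
$$L=\mathcal D\{Z:p_Z(w,b,0)>\varepsilon\},\qquad \hat L=\tfrac1m\#\{i:p_{Z_i}(w,b,\gamma)>\varepsilon\}.$$
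We make the usual measurability assumptions of uniform convergence theory. The letter $c$ denotes absolute constants.

### 2.1 Bounds for the Exact Chance Constraint

**Theorem 1** *Let $\mathcal D$ be any distribution over regular datapoints of radius at most $R$, and let $0<\alpha<1$. With probability at least $1-\alpha$, simultaneously for all $\|w\|_2\le1$, $b\in\mathbb R$, $\gamma\in(0,R]$ and $\varepsilon\in(0,\frac12)$,*
$$L\le\hat L+\sqrt{\hat L\Delta}+\Delta,\qquad \Delta=\frac cm\left(\frac{R^2}{\gamma^2}\log\frac{2R}\gamma\,\log\frac{2mR}\gamma+\log\frac1\alpha\right).\tag{1}$$

Exact datapoints are regular, so the lower bound of [9, 12] applies. When $\hat L=0$, $R/\gamma$ exceeds an absolute constant and $m\ge(R/\gamma)^3$, the rate (1) is therefore optimal up to the factor $\log(2R/\gamma)$.

By scaling, we take $R=1$ in the proofs. For the $i$-th datapoint, let $r_{ij}$ be its bounds, let $V=-y_iX$, and put
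$$\Pi_i(w,x)=\sup_{P}P(w^\top V>x).$$
The main step is to control all these tail functions with few representatives $w$.

**Theorem 2** *Given $m$ regular datapoints of radius at most $1$ and $0<\gamma\le1$, the unit ball has a partition into $N$ cells, with*
$$\log N\le c\,\gamma^{-2}\log(2/\gamma)\log(2m/\gamma),$$
*such that for $w,w'$ in the same cell, all $i$ and all $x\in\mathbb R$,*
$$\Pi_i(w',x)\ge\begin{cases}\Pi_i(w,x+\gamma)&\text{for type I,}\\ \min\{\frac12,\ \Pi_i(w,x+\gamma)\}&\text{for type II.}\end{cases}\tag{2}$$

*Proof* We use four lemmas. The first covers the exponents that occur in Bernstein bounds.

**Lemma 1** *Let $0<\delta\le\frac12$. For $i\le m$ and $j\le n$, let $\Lambda_{ij}:\mathbb R\to\mathbb R$ be convex and $r_{ij}$-Lipschitz, with $\Lambda_{ij}(0)=0$ and $\sum_jr_{ij}^2\le1$. Put*
$$K_i(w,t)=\frac1t\sum_j\Lambda_{ij}(tw_j),\qquad t\ne0.$$
*The unit ball has a partition into at most $\exp\big(c\delta^{-2}\log(1/\delta)\log(m/\delta)\big)$ cells such that, within each cell, $|K_i(w,t)-K_i(w',t)|\le8\delta$ for all $i$ and $t$.*

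*Proof* Let $\mathbb H$ be the space of square-integrable functions on $\{1,\dots,n\}\times\mathbb R$, with measure $2|u|\,du$ on each line. Define $\Psi(w)(j,u)=\operatorname{sign}w_j$ when $u$ lies between $0$ and $w_j$, and $\Psi(w)(j,u)=0$ otherwise. Then $\|\Psi(w)\|=\|w\|_2$.

Let $W_{ij}=\{u\neq0:\delta r_{ij}\le|u|\le r_{ij}/\delta\}$. Using right derivatives, define
$$a_{i,t}(j,u)=\frac{\Lambda_{ij}'(tu)}{2|u|}\,\mathbf 1\{u\in W_{ij}\}.$$
Put $A=2\log(1/\delta)$. Since $\int_{W_{ij}}du/(2|u|)\le A$, we have $\|a_{i,t}\|^2\le A$.

Now $K_i(w,t)=\sum_j\int_0^{w_j}\Lambda_{ij}'(tu)\,du$, and $\langle a_{i,t},\Psi(w)\rangle$ is the same expression with the integrals restricted to $W_{ij}$. Hence
$$|K_i(w,t)-\langle a_{i,t},\Psi(w)\rangle|\le\sum_j\Big(\delta r_{ij}^2+r_{ij}|w_j|\,\mathbf 1\{r_{ij}<\delta|w_j|\}\Big)\le2\delta.\tag{3}$$

Next we discretize $t$. By convexity, $\Lambda'_{ij}(tu)/u$ is nondecreasing in $t$ for every $u\ne0$. Thus
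$$F_i(t)=\sum_jr_{ij}\int_{W_{ij}}\frac{\Lambda_{ij}'(tu)}{u}\,du$$
is nondecreasing, and $|F_i|\le2A$. Two values of $\Lambda'_{ij}$ differ by at most $2r_{ij}$, so
$$\|a_{i,t'}-a_{i,t}\|^2\le F_i(t')-F_i(t)\qquad(t<t').$$
Choosing one $t$ for each attained value of $\lfloor F_i(t)/\delta^2\rfloor$ gives a $\delta$-net of $\{a_{i,t}\}_t$ with at most $4A/\delta^2+2$ elements. Let $\mathcal A$ consist of the elements of these $m$ nets and their negatives, in a fixed order.

Given $w$, start from $v=0$. As long as some $a\in\mathcal A$ has $\langle a,\Psi(w)-v\rangle>\delta$, take the first such $a$ and add $\delta a/A$ to $v$. Each step lowers $\|\Psi(w)-v\|^2$ by at least $\delta^2/A$, so there are at most $A/\delta^2$ steps. The final $v$ therefore takes at most $(|\mathcal A|+1)^{A/\delta^2}$ values, and these values define the cells.

If $a$ is a net element within $\delta$ of $a_{i,t}$, then (3) gives $|K_i(w,t)-\langle a,v\rangle|\le4\delta$ throughout the cell. This proves Lemma 1. □

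For a bounded random variable $T$, write
$$\Lambda_T(t)=\log\mathbf Ee^{tT},\qquad\beta_T(z)=\inf_{t\ge0}e^{\Lambda_T(t)-tz}.$$
The function $\beta_T$ is nonincreasing, and $P(T\ge z)\le\beta_T(z)$. For $\sigma>0$, call $T$ *$\sigma$-light* if $\Lambda_T''\le\sigma^2$ on $\mathbb R$. A sum of independent variables bounded in absolute value by $\rho_j$ is $\sigma$-light if $\sum_j\rho_j^2\le\sigma^2$, because the summands stay independent under exponential tilting. Translation and negation preserve lightness.

**Lemma 2** *If $T$ is $\sigma$-light, $z\ge\mathbf ET$ and $k\ge2$, then*
$$\beta_T(z+k\sigma)\le\tfrac43e^{-k^2/2}P(T>z-2\sigma).$$

*Proof* If $z\ge\operatorname{ess\,sup}T$, the left side is zero. Otherwise choose $t\ge0$ with $\Lambda_T'(t)=z$. Under the law tilted by $e^{tT}$, the mean is $z$ and the variance is at most $\sigma^2$. Chebyshev's inequality under that law gives
$$P(T>z-2\sigma)\ge\tfrac34e^{\Lambda_T(t)-t(z+2\sigma)}.$$
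Also $\Lambda_T(t+k/\sigma)\le\Lambda_T(t)+kz/\sigma+k^2/2$. Using $t+k/\sigma$ in the definition of $\beta_T$ gives
$$\beta_T(z+k\sigma)\le e^{\Lambda_T(t)-t(z+k\sigma)-k^2/2}.$$
Since $k\ge2$, the last two displays imply the claim. □

The next lemma turns comparisons of exponents into comparisons of tails.

**Lemma 3** *(a) Let $T,T'$ be $\sigma$-light, with $\Lambda_T(t)/t\le\Lambda_{T'}(t)/t$ for all $t\ne0$. Then $P(T>x+4\sigma)\le P(T'>x)$ for all $x$.*

*(b) Let $T'$ range over the sums of independent variables $U_j$ whose laws belong to given nonempty sets $\mathcal Q_j$ of laws on $[-\rho_j,\rho_j]$, where $\sum_j\rho_j^2\le\sigma^2\le1$. Let $T$ be bounded, with $\Lambda_T(t)\le\bar\Lambda(t):=\sup_{T'}\Lambda_{T'}(t)$ for $t\ge0$. If $|B|\le1$, $B$ is independent of $T$ and of each $T'$, and $k\ge2$, then*
$$P(B+T>x+3k\sigma)\le\big(1+8\sigma^{-1}e^{-k^2/2}\big)\sup_{T'}P(B+T'>x).$$

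*Proof* (a) The hypothesis gives $\beta_T\le\beta_{T'}$ and $\beta_{-T'}\le\beta_{-T}$. Put $z=x+2\sigma$. If $z\ge\mathbf ET'$, Lemma 2 with $k=2$ gives
$$P(T>z+2\sigma)\le\beta_{T'}(z+2\sigma)\le P(T'>z-2\sigma).$$
If $z\le\mathbf ET$, Lemma 2 applied to $-T$ gives
$$P(T'\le z-2\sigma)\le\beta_{-T}(-z+2\sigma)\le P(T<z+2\sigma),$$
and we take complements. If $\mathbf ET<z<\mathbf ET'$, Chebyshev's inequality gives $P(T>z+2\sigma)\le\frac14\le P(T'>z-2\sigma)$.

(b) Put $M=\sup_{T'}P(B+T'>x)$ and $q=e^{-k^2/2}$. Replace each $\mathcal Q_j$ by its weakly closed convex hull. This changes neither $\bar\Lambda$ nor $M$, because $\mathbf Ee^{tT'}$ and $P(B+T'>x)$ are affine in each marginal and jointly weakly lower semicontinuous.

The function $\Lambda_{T'}(t)-tz=\sum_j\log\mathbf Ee^{tU_j}-tz$ is continuous and concave on the compact convex set of tuples of marginals. It is continuous and convex in $t\ge0$. Sion's minimax theorem [19] allows the maximum over marginals and the infimum over $t$ to be exchanged. Hence for every $z$ some $T'$ satisfies
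$$\beta_{T'}(z)=\bar\beta(z):=\inf_{t\ge0}e^{\bar\Lambda(t)-tz}.\tag{4}$$

Put $D=x+3k\sigma-B$ and $\bar\mu=\max_{T'}\mathbf ET'$. Then $P(B+T>x+3k\sigma)\le\mathbf E\bar\beta(D)$. We split this expectation according to the value of $D$.

First take $T'$ with mean $\bar\mu$. Lightness gives $P(T'>\bar\mu-k\sigma)\ge1-q$. This event and $\{D<\bar\mu+k\sigma\}$ together imply $B+T'>x$. Therefore
$$P(D<\bar\mu+k\sigma)\le M/(1-q)\le(1+2q)M.$$

Next, for $z=\bar\mu+\ell\sigma$ with $\ell=0,1,\dots$, let
$$E_\ell=\{z+k\sigma\le D<z+(k+1)\sigma\}.$$
Choose $T'$ by (4) at the point $z+k\sigma$. On $E_\ell$, Lemma 2 gives $\bar\beta(D)\le\frac43q\,P(T'>z-2\sigma)$. Since $3k\ge k+3$, the events $E_\ell$ and $\{T'>z-2\sigma\}$ together imply $B+T'>x$. Thus $\mathbf E[\bar\beta(D);E_\ell]\le\frac43qM$.

As $|B|\le1$, at most $2/\sigma+2\le4/\sigma$ of the events $E_\ell$ are nonempty. The total is at most $\big(1+2q+\frac{16q}{3\sigma}\big)M\le(1+8q/\sigma)M$. □

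Part (b) loses a small factor in probability. For type II datapoints, that factor can be traded for margin.

**Lemma 4** *For a type II datapoint of radius at most $1$, $\|w\|_2\le1$ and $0<\lambda\le1$,*
$$\Pi(w,x-2\lambda)\ge\min\{\tfrac12,\ e^{\lambda/4}\Pi(w,x)\}.$$

*Proof* Fix an admissible law. Let $U_j=w_jV_j$ have distribution function $F_j$, and put $\bar F_j=1-F_j$. Let $U_j^+$ and $U_j^-$ be the larger and the smaller of two independent copies of $U_j$. Independently for each $j$, set
$$(Y_j,U_j^\lambda)=\begin{cases}\left(\dfrac{U_j^++\lambda U_j^-}{1+\lambda},\ U_j^+\right)&\text{with probability }\frac{1+\lambda}2,\\[2mm] (U_j^-,\ U_j^-)&\text{otherwise.}\end{cases}$$
For convex $f$ we have $\mathbf Ef(Y_j)\le\frac12\mathbf Ef(U_j^+)+\frac12\mathbf Ef(U_j^-)=\mathbf Ef(U_j)$. So $\sum_jY_j$ has the law of $w^\top V$ under some admissible law. Moreover, $Y_j\ge U_j^\lambda-2\lambda|w_j|r_j$ and $\sum_j|w_j|r_j\le1$. Hence
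$$\Pi(w,x-2\lambda)\ge g(\lambda):=P\Big(\sum_jU_j^\lambda>x\Big).$$

The variable $U_j^\lambda$ has tail $\bar F_j(1+\lambda F_j)$ and distribution function $F_j(1-\lambda\bar F_j)$. With $D_j=x-\sum_{l\ne j}U_l^\lambda$, differentiation gives
$$g'(\lambda)=\sum_j\mathbf E\big[F_j(D_j)\bar F_j(D_j)\big].$$
Given all variables except the $j$-th, the indicator of $\{\sum_lU_l^\lambda>x\}$ has variance at most $2F_j(D_j)\bar F_j(D_j)$. The Efron–Stein inequality [7, Theorem 3.1] bounds its total variance by the sum of these expected conditional variances. Therefore $g'\ge\frac12g(1-g)$.

So $g$ is nondecreasing, and $g'\ge g/4$ as long as $g\le\frac12$. It follows that $g(\lambda)\ge\min\{\frac12,e^{\lambda/4}g(0)\}$. Taking the supremum over the initial law proves the lemma. □

We return to Theorem 2. Set
$$\delta=\gamma/20,\qquad k=2\sqrt{\log(8/\delta^2)},\qquad\sigma=\delta/k,\qquad\theta=\sigma/2.$$
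Since $ke^{-k^2/4}\le1$, we have $8\sigma^{-1}e^{-k^2/2}\le\delta$. Define
$$J=\{j:r_{ij}>\theta\text{ for some }i\},\qquad H(w)=\{j\in J:|w_j|>\theta\}.$$
Then $|J|\le m/\theta^2$ and $|H(w)|\le\theta^{-2}$.

Apply Lemma 1 to $\Lambda_{ij}(u)=\sup\log\mathbf Ee^{uV_j}$, where the supremum is over the admissible laws of the $j$-th feature of the $i$-th datapoint. Put $w$ and $w'$ in the same cell when all of the following hold:

1. $H(w)=H(w')$, a set we call $H$.
2. $\lfloor w_j/\theta^2\rfloor=\lfloor w_j'/\theta^2\rfloor$ for $j\in H$.
3. After their coordinates in $H$ are set to zero, the two vectors share a cell of Lemma 1.

The first two conditions allow at most $\big(1+|J|(2\theta^{-2}+2)\big)^{\theta^{-2}}$ possibilities. Since $\theta^{-2}\le c\gamma^{-2}\log(2/\gamma)$, the stated bound on $N$ follows.

Fix a datapoint $i$, an admissible law, and $w,w'$ in one cell. Put
$$B=\sum_{j\in H}w_j'V_j,\qquad T=\sum_{j\notin H}w_jV_j-8\delta,\qquad T'=\sum_{j\notin H}w_j'V_j.$$
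By the second condition, $\big|\sum_{j\in H}(w_j-w_j')V_j\big|\le\theta^2\sqrt{|H|}\le\delta$. Hence
$$w^\top V\le B+T+9\delta.\tag{5}$$
For $j\notin H$, either $r_{ij}\le\theta$ or $|w_j|\le\theta$. Thus $\sum_{j\notin H}w_j^2r_{ij}^2\le2\theta^2\le\sigma^2$, and the same holds for $w'$. In particular, $T$ and $T'$ are $\sigma$-light.

For type I, the third condition gives the hypothesis of Lemma 3(a). Conditioning on $B$ and using (5), we obtain $\Pi_i(w,x+9\delta+4\sigma)\le\Pi_i(w',x)$. This implies (2).

For type II, let the laws of the summands of $T'$ range over their admissible sets. They can be chosen separately, so the third condition gives $\Lambda_T(t)\le\bar\Lambda(t)$ for $t\ge0$. Lemma 3(b) and (5) yield
$$\Pi_i(w,x+12\delta)\le(1+\delta)\,\Pi_i(w',x)\qquad\text{for all }x.$$
Lemma 4 with $\lambda=4\delta$ then gives
$$\Pi_i(w',x)\ge\min\{\tfrac12,(1+\delta)\Pi_i(w',x+8\delta)\}\ge\min\{\tfrac12,\Pi_i(w,x+20\delta)\}.$$
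This completes the proof of Theorem 2. □

The passage from a partition to a generalization bound uses the following lemma.

**Lemma 5** *Consider a family of pairs $(f,g)$ of $\{0,1\}$-valued functions of a datapoint. Suppose that for any $Z_1,\dots,Z_{2m}$ there is a set of at most $N$ vectors $u\in\{0,1\}^{2m}$ such that every pair satisfies $f(Z_i)\le u_i\le g(Z_i)$ for all $i$, for some $u$ in the set. Put $\tau^2=16\log(2N/\alpha)/m$, and let $\hat g$ be the training mean of $g$. With probability at least $1-\alpha$, all pairs satisfy*
$$\mathbf Ef\le\hat g+\tau\sqrt{\hat g}+\tau^2.$$

*Proof* Write $p=\mathbf Ef$. The conclusion follows from $p\le\hat g+\tau\sqrt p$, so suppose that $\hat g<p-\tau\sqrt p$ for some pair. By Chebyshev's inequality, the mean of $f$ on a second sample of size $m$ is at least $p-\tau\sqrt p/2$ with probability at least $1-4/(m\tau^2)\ge\frac12$.

In that event, let $s$ and $s'$ be the means of the corresponding $u$ on the first and second samples. The ratio $(s'-s)/\sqrt{s'+s}$ increases with $s'$ and decreases with $s$, so it is at least $\tau/\sqrt8$.

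Now fix the $2m$ datapoints and swap the $i$-th members of the two samples independently at random. For a fixed nonzero $u$, the sum $s+s'$ does not change, and at most $m(s+s')$ swaps affect $s'-s$. By Hoeffding's inequality, the ratio reaches $\tau/\sqrt8$ with probability at most $e^{-m\tau^2/16}$. The failure probability is thus at most $2Ne^{-m\tau^2/16}=\alpha$. □

*Proof of Theorem 1* First fix $\gamma$. We may assume $|b|\le3$, because moving a larger $|b|$ to $3$ changes neither $p_Z(w,b,0)$ nor $p_Z(w,b,\gamma)$.

Given $2m$ datapoints, apply Theorem 2 with $\gamma/4$ and choose a representative of each cell. Let $w'$ represent the cell of $w$. Let $b'$ be a point of a fixed grid of spacing $\gamma/8$ with $|b-b'|\le\gamma/8$. Put $q_i=\Pi_i(w',-y_ib'-\gamma/2)$. The definitions give
$$p_{Z_i}(w,b,0)\le\Pi_i(w,-y_ib'-\gamma/4),\qquad\Pi_i(w,-y_ib'-3\gamma/4)\le p_{Z_i}(w,b,\gamma).$$
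We apply (2) in both directions. Since $\varepsilon<\frac12$,
$$p_{Z_i}(w,b,0)>\varepsilon\ \Longrightarrow\ q_i>\varepsilon\ \Longrightarrow\ p_{Z_i}(w,b,\gamma)>\varepsilon.$$
For fixed $(w',b')$, the vector $u_i=\mathbf 1\{q_i>\varepsilon\}$ takes at most $2m+1$ values as $\varepsilon$ varies. Lemma 5 therefore gives (1) for this $\gamma$ and all $w,b,\varepsilon$.

Finally, apply this result with $\gamma=2^{-s}$ and failure probability $\alpha2^{-s-1}$, for $s=0,1,\dots$. Since $\hat L$ is nondecreasing in $\gamma$, rounding $\gamma$ down to a power of two changes only the constant $c$. □

### 2.2 Bounds for the Cone Formulations

The formulations of [6] carrying the suffix **I** require correct classification of an entire set. The set is the intersection of the bounding box with a union of ellipsoids [6, Lemma 3]. It has the separable form
$$\mathcal U=\Big\{x\in I_1\times\dots\times I_n:\ \sum_j\phi_j(x_j)\le1\Big\}.\tag{6}$$
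Here $I_j=[l_j,u_j]$ and $\phi_j(x)=\operatorname{dist}(x,[\mu_j^-,\mu_j^+])^2/(\kappa\Sigma_{jj})^2$, where $\Sigma$ is the diagonal matrix of [6] and $\kappa=\sqrt{2\log(1/\varepsilon)}$. If $\Sigma_{jj}=0$, take $\phi_j=0$ and intersect $I_j$ with $[\mu_j^-,\mu_j^+]$. We allow arbitrary functions $\phi_j:I_j\to\mathbb R$, so budget sets and entropy balls inside the box are included too.

**Theorem 3** *Let $\mathcal D$ be a distribution over pairs $(\mathcal U,y)$, where $\mathcal U$ is nonempty and of the form (6), with $I_j\subseteq[-r_j,r_j]$ and $\|r\|_2\le R$. Put $\operatorname{mar}(w,b)=\inf_{x\in\mathcal U}y(w^\top x-b)$. Let $L=\mathcal D\{\operatorname{mar}\le0\}$, and let $\hat L$ be the training fraction with $\operatorname{mar}<\gamma$. With probability at least $1-\alpha$, inequality (1) holds for all $\|w\|_2\le1$, $b\in\mathbb R$ and $\gamma\in(0,R]$.*

*Proof* We represent the worst case over $\mathcal U$ as a quantile of a product law. Take $R=1$ and $|b|\le3$, as before.

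Choose a finite $\gamma/8$-net in $\mathcal U$. Let $G_j$ be its projection on the $j$-th axis, and let $\mathcal U'=\mathcal U\cap\prod_jG_j$. Define $h(w)=\sup_{x\in\mathcal U}(-yw^\top x)$, and define $h'$ in the same way from $\mathcal U'$. Then $h'\le h\le h'+\gamma/8$ on the unit ball.

Give $\prod_jG_j$ the product law $Q^{-1}\exp\big(-\tau\sum_j\phi_j(x_j)\big)$, where $Q$ is the normalizing constant. Each point of $\mathcal U'$ has mass at least $\varepsilon_0=e^{-\tau}/Q$. The other points are finitely many and have $\sum_j\phi_j>1$, so their total mass is less than $\varepsilon_0$ when $\tau$ is large. For this type I datapoint,
$$\Pi(w,x)\ge\varepsilon_0\iff h'(w)>x.$$

Apply Theorem 2, with $\gamma/8$, to the laws obtained in this way from $2m$ sets. Taking $x=h'(w')$ in (2) shows that $h'(w)\le h'(w')+\gamma/8$ within a cell. Hence $|h(w)-h(w')|\le\gamma/4$.

Since $\operatorname{mar}(w,b)=-h(w)-yb$, replacing $(w,b)$ by its representative $(w',b')$ changes each margin by at most $3\gamma/8$. Lemma 5 applies with $u_i=\mathbf 1\{\operatorname{mar}_i(w',b')<\gamma/2\}$. The union bound over dyadic $\gamma$ completes the proof. □

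The level $\varepsilon_0$ can be arbitrarily small, so this proof needs the uniformity of Theorem 2 over all levels.

The intersection with the box cannot be dropped. Let $d=\lfloor\kappa^2\rfloor$. For $k=1,\dots,d$, consider a positive datapoint with $X_0=1$, with $X_k$ a symmetric sign, and with all other features zero. Its radius is $\sqrt2$. Its Bernstein ellipsoid is the segment $\{e_0+ue_k:|u|\le\kappa\}$.

Draw $m\le d/2$ of these datapoints uniformly. Set $b=0$ and $w_0=1/\sqrt2$. Set $w_k=0$ for the indices seen and $w_k=1/(\kappa\sqrt2)$ for the others. Then $\|w\|_2\le1$ and the training margin is $1/\sqrt2$, but $L\ge\frac12$.

A uniform margin bound therefore needs $\Omega(\log(1/\varepsilon))$ datapoints for Bernstein ellipsoids. With $\kappa^2=(1-\varepsilon)/\varepsilon$, the same example gives $\Omega(1/\varepsilon)$ for Chebyshev ellipsoids.

### 2.3 Note on the Role of Independence

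Theorem 1 fails if independence is weakened, even to independence of every one percent of the features. The construction combines the use of codes in [8] with the device from [15] of spending the risk budget on points that are always misclassified.

**Theorem 4** *Let $0<\varepsilon<\frac12$, and let $n$ exceed an absolute constant. There is a family of distributions $\mathcal D_s$ over datapoints in $\mathbb R^{n+1}$ of radius at most $\sqrt5$, each datapoint having one known law with $\lfloor n/100\rfloor$-wise independent features, such that:*

*(a) For each $s$, some $(w,b)$ with $\|w\|_2=1$ satisfies $p_Z(w,b,\frac16)\le\varepsilon$ for every $Z$ in the support of $\mathcal D_s$.*

*(b) For every learning rule that uses at most $n/21$ datapoints and returns any classifier $f:\mathbb R^{n+1}\to\{\pm1\}$, there is an $s$ with*
$$\mathbf E\,\mathcal D_s\{Z:P(f(X)\ne y)>\varepsilon\}\ge\tfrac14.$$

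*Proof* Let $d=\lfloor n/10\rfloor$ and $\ell=\lfloor n/100\rfloor$. Choose $g_1,\dots,g_d\in\mathbb F_2^n$ with two properties:

1. Every nonempty sum of distinct $g_l$ has Hamming weight at least $n/4$.
2. For every $k$ and every nonzero $a\in\mathbb F_2^n$ of weight at most $\ell$, some $l\ne k$ has $a\cdot g_l=1$.

A uniformly random choice fails with probability at most $2^de^{-n/8}+d\,2^{0.09n}2^{-(d-1)}$, which tends to zero.

For $s\in\{0,1\}^d$, let $v_s$ be the unit vector with coordinates $n^{-1/2}(-1)^{(\sum_ls_lg_l)_j}$. By the first property, $v_s^\top v_{s'}\le\frac12$ for $s\ne s'$. Let $U_k$ be the uniform law on the $N=2^{d-1}$ vectors $v_s$ with $s_k=1$. By the second property, every nonempty product of at most $\ell$ coordinates has mean zero under $U_k$. The coordinates are therefore $\ell$-wise independent.

Put $\rho=\min\{\varepsilon,1-2\varepsilon\}$. Define datapoints $Z_k^1$ and $Z_k^0$ with $X=(X_0,Y)$, where $Y\sim U_k$ and $X_0$ is independent of $Y$ with the following law.

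| | Label | $P(X_0=-2)$ | $P(X_0=0)$ | $P(X_0=2)$ |
|---|---|---|---|---|
| $Z_k^1$ | $+1$ | $\varepsilon-\rho+\rho/N$ | $\rho$ | $1-\varepsilon-\rho/N$ |
| $Z_k^0$ | $-1$ | $1-\varepsilon-\rho$ | $\rho$ | $\varepsilon$ |

Let $\mathcal D_s$ be uniform on $\{Z_k^{s_k}:k\le d\}$.

For (a), take $w=(1,v_s)/\sqrt2$ and $b=3/(4\sqrt2)$. The score $w^\top X-b$ always has absolute value at least $1/(4\sqrt2)>\frac16$. It is positive exactly when $X_0=2$, or when $X_0=0$ and $Y=v_s$. From the table, $p_Z(w,b,\frac16)=\varepsilon$ for every $Z=Z_k^{s_k}$.

For (b), the error probabilities of any $f$ on $Z_k^1$ and $Z_k^0$ add up to at least the common mass of the two laws. This mass is
$$(\varepsilon-\rho+\rho/N)+\rho+\varepsilon>2\varepsilon.$$
So $f$ violates at least one of the two constraints. Now draw $s$ uniformly. A sample of size $m\le n/21\le d/2$ misses at least half of the indices $k$. Given the sample and $f$, the bits $s_k$ at these indices remain uniform, so each corresponding constraint is violated with probability at least $\frac12$. Averaging over $s$ proves (b). □

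The excess risk forced by this construction is exponentially small in $n$. Theorem 4 thus concerns the exact level $\varepsilon$, as Theorem 1 does. It does not rule out dimension-free bounds for dependent features when a tolerance in $\varepsilon$ is allowed.

## 3 Error on Uncertain Test Data

Under its assumptions, Theorem 1 justifies the objective of (CCP). Let $(w,b,\xi)$ be any feasible point with $w\ne0$. Normalize $(w,b)$, and take $\gamma=\min\{R,1/(2\|w\|_2)\}$ with the original $w$. Every datapoint with $\xi_i\le\frac12$ then satisfies its constraint at margin $\gamma$, so $\hat L\le\frac2m\sum_i\xi_i$. Inequality (1) gives
$$L\le\frac3m\sum_i\xi_i+\tilde O\!\left(\frac{1+R^2\|w\|_2^2+\log(1/\alpha)}m\right).$$
This holds for every feasible point, so it applies to local solutions of (CCP) and to the output of any safe relaxation. The level $\varepsilon$ may be chosen after seeing the data.

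Theorem 1 also controls the average worst-case misclassification probability, which the measure **OptErr** of [6] is designed to bound. Define
$$e=\mathbf E_Z\min\{\tfrac12,p_Z(w,b,0)\},\qquad\hat e=\frac1m\sum_i\min\{\tfrac12,p_{Z_i}(w,b,\gamma)\}.$$
Integrating (1) over $0<\varepsilon<\frac12$ and using the Cauchy–Schwarz inequality gives
$$e\le\hat e+\sqrt{\hat e\Delta/2}+\Delta/2.$$
Without the cap at $\frac12$, the average is at most $2e$.

Finally, the type I inequality in (2) is preserved by mixtures. Suppose that each datapoint has a known law which is a mixture of at most $k$ product laws of radius at most $R$. Applying Theorem 2 to all the components proves (1) with $\log(2kmR/\gamma)$ in place of $\log(2mR/\gamma)$. This includes datapoints given by $k$ replicates. The laws in Theorem 4 are mixtures of $2^{d-1}$ product laws, so the factor $\log k$ is necessary at constant margin.

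## 4 Conclusions

The margin controls generalization for chance-constrained classifiers in the following sense.

1. For regular datapoints with bounded radius, the exact constraint obeys a margin bound free of the dimension and of the risk level $\varepsilon<\frac12$.
2. The box-intersected Bernstein formulations obey the same bound. Without the box, a dependence on $\varepsilon$ is unavoidable.
3. At an exact risk level, limited independence admits no dimension-free guarantee for any learning rule.

These results are statistical and give no algorithm for the exact problem (CCP). Whether the factor $\log(2R/\gamma)$ in (1) can be removed is left open.

## References

1. M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.
2. I. Attias, A. Kontorovich and Y. Mansour. Improved generalization bounds for adversarially robust learning. arXiv:1810.02180.
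3. G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.
4. P. Awasthi, N. Frank and M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. In *ICML*, 2020.
5. P. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*. MIT Press, 1999.
6. A. Ben-Tal, S. Bhadra, C. Bhattacharyya and J. Saketha Nath. Chance constrained uncertain classification via robust optimization. *Mathematical Programming*, 127, 2011.
7. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
8. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *NeurIPS*, 2016.
9. A. Grønlund, L. Kamma and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.
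10. S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
11. M. J. Klass and K. Nowicki. Uniformly accurate quantile bounds via the truncated moment generating function: the symmetric case. *Electronic Journal of Probability*, 12:1276–1298, 2007.
12. K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.
13. O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
14. X. Mu, L. Pomatto, P. Strack and O. Tamuz. Monotone additive statistics. *Econometrica*, 92, 2024.
15. V. Raman, U. Subedi and A. Tewari. On proper learnability between average- and worst-case robustness. arXiv:2211.05656.
16. A. Robey, L. F. O. Chamon, G. J. Pappas and H. Hassani. Probabilistically robust learning: balancing average- and worst-case performance. arXiv:2202.01136.
17. R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.
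18. S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.
19. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.
20. D. Yin, K. Ramchandran and P. Bartlett. Rademacher complexity for adversarially robust generalization. In *ICML*, 2019.
21. T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.
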